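# Bias and Inconsistency in Three-way Gravity Models when Trade Is Concentrated

Claude

*Autonomous unpublished manuscript*

The three-way Poisson pseudo-maximum likelihood ("PPML") estimator is known to be consistent in short panels when all country pairs are of comparable size. We remove the upper bound on pair sizes and show that it is generally consistent if and only if a Herfindahl index of trade shares tends to zero. This index, rather than $1/N$, is the order of the incidental parameter bias. The condition fails when the data include domestic sales with a non-vanishing share, as current practice recommends. For that case we derive the limit distribution, which is centered at the wrong value, and show that clustered standard errors can be too small by a large constant factor. A two-step estimator restores valid inference with domestic sales, and a reweighted PPML estimator is consistent under concentration of unknown form.

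## 1 Introduction

Empirical work on trade policy has settled on two pieces of advice. The first is to estimate the gravity equation by PPML (Santos Silva and Tenreyro, 2006) with exporter-time, importer-time and pair fixed effects. The second is to include each country's sales to itself (Yotov et al., 2016; Yotov, 2022). Domestic sales are what identify the effects of globalization (Bergstrand, Larch and Yotov, 2015) and of non-discriminatory policies (Heid, Larch and Yotov, 2021).

The econometric support for the first piece of advice comes from Weidner and Zylkin (2021, henceforth WZ). With $N$ countries and a fixed number of periods $T$, they show that three-way PPML is consistent and that its incidental parameter problem (IPP) is limited to a bias of order $1/N$. Their argument requires all pairs to have expected trade of the same order. Domestic sales are covered only if they make up a fraction of order $1/N$ of output, whereas in aggregate data they commonly exceed one half.

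We therefore ask what happens when flows are very unequal. The two pieces of advice turn out to be in conflict. For fixed $T$ and $N\to\infty$, we prove the following.

1. **An exact condition for consistency.** Three-way PPML is generally consistent if and only if $\mathcal H_N\to0$, where $\mathcal H_N$ is a trade-weighted Herfindahl index of partner shares. Countries may differ in size by arbitrary factors.
2. **The order of the bias.** The IPP bias is of order $\mathcal H_N$, and this order is attained for every admissible matrix of trade shares.
3. **Inconsistency with domestic sales.** PPML then concentrates around the wrong value, with sampling error of order $N^{-1/2}$ rather than $N^{-1}$. This can happen with bounded i.i.d. errors.
4. **Inconsistent standard errors.** In a symmetric example with domestic share $s$ and small errors, the clustered standard error is $(1-s)/(1+s)$ times the true one.
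5. **Remedies.** Using domestic sales only in a second step gives valid inference on the coefficients they identify. Slowly tapering the weight of the most intensive pairs gives consistency wherever the large flows are located.

The mechanism is suggested by an artificial example in WZ's appendix. There, each unit has three observations whose indices contain $\alpha_i$, $\alpha_i+\gamma_i$ and $\gamma_i$, and PPML is inconsistent. WZ offer it as a contrast to gravity models. But a country's total exports, domestic sales and total imports have exactly this structure. An error in domestic sales moves both estimated country effects by an amount that does not shrink with $N$, and the effects pass it on nonlinearly to every international flow.

Existing theory does not cover this situation. The expansions of Fernández-Val and Weidner (2016), WZ, and Czarnowske and Stammann (2025) need every country effect to be consistently estimated. Czarnowske and Stammann (2022) show numerically that uninformative zeros aggravate the bias, and Zylkin (2024) studies bootstrap corrections. Yang and Zhang (2023) and Resende et al. (2025) propose estimators that eliminate the fixed effects. Egger, Ji and Wang (2026) point out that domestic flows have extreme leverage in the data, but their theory concerns infinite-variance errors in a two-way model with bounded means, where PPML is consistent. Matschke and Rojas Rodríguez (2025) simulate the effects of mismeasured domestic sales. Our results have linear antecedents in the role of the Herfindahl index in Gabaix (2011), of network structure in Jochmans and Weidner (2019), and of leverage in Cattaneo, Jansson and Newey (2018).

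Section 2 sets out the model, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Gravity Models and Concentration

### 2.1 The Three-way Model

For a fixed $T\ge2$, let
$$y_{ijt}=\lambda_{ijt}\omega_{ijt},\qquad \lambda_{ijt}=\exp(x_{ijt}'\beta^0+\alpha^0_{it}+\gamma^0_{jt}+\eta^0_{ij}).$$
All pairs with $i\ne j$ are observed, and domestic pairs may be. We condition on the regressors and fixed effects, which may change with $N$. For a pair $e=(i,j)$, define its share of expected world trade and its time profile by
$$m_e=\frac{\sum_t\lambda_{et}}{\sum_{e',t}\lambda_{e't}},\qquad \vartheta_{et}=\frac{\lambda_{et}}{\sum_s\lambda_{es}},$$
with $m_{ii}=0$ if domestic sales are excluded.

As in WZ, we profile out $\eta$, after which only differences over time matter. Let $x_e$ have rows $(x_{et}-x_{eT})'$ for $t<T$. Let $a_i,g_j\in\mathbb R^{T-1}$ be the same differences of $\alpha_{it}-\alpha_{it}^0$ and $\gamma_{jt}-\gamma_{jt}^0$. Put $b=\beta-\beta^0$, $\psi=(b,a,g)$ and $u_{ij}=x_{ij}b+a_i+g_j$. The PPML estimator $\widehat\beta$ is obtained by maximizing
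$$\mathcal L(\psi)=\sum_e m_e\ell_e(u_e),\qquad \ell_e(u)=S_e'u-w_ef_e(u),\tag{1}$$
where, with $u_T=0$,
$$w_e=\sum_{t=1}^T\vartheta_{et}\omega_{et},\qquad S_e=\big(\vartheta_{et}(\omega_{et}-w_e)\big)_{t<T},\qquad f_e(u)=\log\sum_{t=1}^T\vartheta_{et}e^{u_t}-\sum_{t=1}^T\vartheta_{et}u_t .$$
Write $H_e=\nabla^2f_e(0)$ and $G_e=\nabla^3f_e(0)$. Let $\widetilde x_e$ be the residual from projecting $x_e$ on exporter and importer effects with weights $m_eH_e$, and let $W_N=\sum_em_e\widetilde x_e'H_e\widetilde x_e$.

### 2.2 Measuring Concentration

Let $p_i=\sum_jm_{ij}$ and $q_j=\sum_im_{ij}$ be the shares of world output and expenditure, and let $\bar p_N=\max_i(p_i+q_i)$. Our measure of concentration is
$$\mathcal H_N=\sum_ip_i\sum_j\Big(\frac{m_{ij}}{p_i}\Big)^2+\sum_jq_j\sum_i\Big(\frac{m_{ij}}{q_j}\Big)^2=\sum_{i,j}m_{ij}^2\Big(\frac1{p_i}+\frac1{q_j}\Big).$$
It lies between $2/N$ and $2$. Throughout, $c$ and $C$ denote positive constants that do not depend on $N$, and $N$ is taken sufficiently large.

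**Assumption A.**

(i) The vectors $\omega_e=(\omega_{et})_t\ge0$ are independent across pairs, with $\mathbb E\omega_{et}=1$ and $\mathbb E\omega_{et}^4\le C$.

(ii) $|x_{et}|\le C$ and $\vartheta_{et}\ge c$.

(iii) $m_{ij}\ge c\,p_iq_j$ for $i\ne j$, and $\bar p_N\to0$.

(iv) $\min_{a,g}\sum_{i\ne j}p_iq_j|x_{ij}b+a_i+g_j|^2\ge c|b|^2$ for all $b$.

Part (i) allows zeros, heteroskedasticity and arbitrary serial dependence. Part (iii) says that no country dominates the world and that expected trade is at least a fixed fraction of its frictionless level $p_iq_j$. It places no upper bound on $m_{ij}/(p_iq_j)$. Part (iv) rules out collinearity. The setting of WZ has $m_{ij}\asymp N^{-2}$, and hence $\mathcal H_N\asymp1/N$.

With zeros, the supremum of (1) need not be attained. Statements about $\widehat\beta$ then refer to any limit point along a maximizing sequence.

## 3 Results for Three-way PPML with Concentrated Trade

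### 3.1 Consistency

**Proposition 1.** *Fix any sequence of share matrices $(m_{ij})$ satisfying A(iii). Three-way PPML is consistent for all regressors, time profiles and errors satisfying the rest of Assumption A if and only if $\mathcal H_N\to0$.*

This follows from parts (i) and (iii) of a quantitative result.

**Proposition 2.**

*(i) Under Assumption A, if $\mathcal H_N\to0$, then $\widehat\beta-\beta^0=O_P(\mathcal H_N^{1/2})$.*

*(ii) If in addition $\max_e|\widetilde x_e|\le C$, which is automatic for $T=2$, then*
$$\widehat\beta-\beta^0=W_N^{-1}\sum_em_e\widetilde x_e'S_e+O_P(\mathcal H_N).$$

*(iii) For every $T\ge2$ and every sequence of share matrices satisfying A(iii), there is a model with these shares that satisfies Assumption A and has the following properties. It has one regressor and errors in $[1/2,3/2]$, its profile score at $\beta^0$ has expectation at most $-c\mathcal H_N$, and*
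$$\mathbb P(\widehat\beta-\beta^0\le-c\mathcal H_N)\ge c.$$

The linear term in (ii) has mean zero and standard deviation $O(\sqrt{\bar p_N\mathcal H_N})$. With countries of comparable size, the bias can therefore dominate the sampling error as soon as $N\mathcal H_N\to\infty$. The balance between the two found by WZ is the most favorable case.

**Remark 1.** If domestic sales are a share $s=\sum_im_{ii}$ of world output, the Cauchy–Schwarz inequality gives $\mathcal H_N\ge2s^2$. General consistency thus requires the domestic share to vanish. Switching to another pseudo-likelihood does not help, because WZ's Proposition 2 shows that the other estimators in their class fail even when trade is diffuse.

### 3.2 Asymptotic Bias with Domestic Sales

Proposition 2(iii) chooses the regressor. For domestic sales we can describe the estimator for any given regressors, including those identified only by domestic observations. A policy $z_{jt}1\{i\ne j\}$ is of this kind, since it equals $-z_{jt}1\{i=j\}$ up to a fixed effect. So is a border-by-year dummy.

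**Assumption B.** A(i) and A(ii) hold, and:

(i) $c\le N^2m_{ij}\le C$ for $i\ne j$, and $c\le Nm_{ii}\le C$.

(ii) $x_{ij}=(x^{(1)}_{ij},\,z_i1\{i=j\})$ and $\beta=(\beta_1',\delta')'$, where $x^{(1)}$ satisfies A(iv) and $N^{-1}\sum_iz_i'z_i\ge cI$. Either block may be absent.

(iii) The domestic errors satisfy $\omega_{iit}\ge c$ and $|\omega_{iit}-1|\le\sigma_N\le C$.

A fixed $\sigma_N$ means that percentage errors in domestic sales do not vanish. A shrinking $\sigma_N$ lets large flows be more precise. For example, a variance proportional to $\lambda^k$ corresponds to $\sigma_N^2\asymp N^{k-2}$.

Let $A_i=\sum_{j\ne i}m_{ij}H_{ij}$ and $M_i=\sum_{j\ne i}m_{ji}H_{ji}$. Define
$$\dot S_i=\big[I+m_{ii}H_{ii}(A_i^{-1}+M_i^{-1})\big]^{-1}S_{ii},\qquad \dot a_i=m_{ii}A_i^{-1}\dot S_i,\qquad \dot g_i=m_{ii}M_i^{-1}\dot S_i.\tag{2}$$
Here $(\dot a_i,\dot g_i)$ is the linearized response of country $i$'s effects to its own domestic error, and $\dot S_i=S_{ii}-H_{ii}(\dot a_i+\dot g_i)$ is the part of that error left in the residual. With $\dot u_{ij}=\dot a_i+\dot g_j$, put
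$$B_N=-\sum_em_e\widetilde x_e'\,\mathbb E\Big[(w_e-1)H_e\dot u_e+\tfrac12G_e[\dot u_e,\dot u_e]\Big].$$

**Proposition 3.** *Let Assumption B hold.*

*(i) There are a nonrandom $\beta_N^*$ and independent mean-zero vectors $\zeta_i=\zeta_i(\omega_{ii})$ such that*
$$\widehat\beta=\beta_N^*+\sum_i\zeta_i+O_P(N^{-1}),$$
$$\beta_N^*-\beta^0=W_N^{-1}B_N+O(\sigma_N^3+\sigma_N^2/N),\qquad \zeta_i=W_N^{-1}m_{ii}\widetilde x_{ii}'S_{ii}+O(\sigma_N^2/N).$$

*(ii) Let $\theta$ be a unit vector with $N^{-1}\sum_i|\widetilde x_{ii}W_N^{-1}\theta|^2\ge c$. This holds whenever $\theta$ selects an element of $\delta$. There is $\bar\sigma>0$ such that, for any $\sigma_N\le\bar\sigma$, some domestic errors satisfying B(iii) give $|\theta'(\beta_N^*-\beta^0)|\ge c\sigma_N^2$.*

Suppose that $N\sigma_N^2\to\infty$ and $\mathrm{Var}(\sum_i\theta'\zeta_i)\ge c\sigma_N^2/N$. Since $|\zeta_i|\le C\sigma_N/N$, Lindeberg's theorem shows that $\theta'\widehat\beta$ is asymptotically normal around $\theta'\beta_N^*$. Its sampling error comes entirely from the $N$ domestic observations.

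Part (ii) shows that, in every design, each coefficient identified by domestic sales is inconsistent under some bounded errors. The same holds for a bilateral coefficient, such as that of a trade agreement, provided its partialled-out regressor does not vanish on the diagonal.

### 3.3 Bias in Robust Standard Errors

Let $\widehat V$ be the usual sandwich estimate of the variance of $\widehat\beta$, clustered by pair.

**Proposition 4.** *Under Assumption B, if $N\sigma_N^2\to\infty$, then*
$$\widehat V=W_N^{-1}\Big(\sum_im_{ii}^2\,\widetilde x_{ii}'\,\mathbb E[\dot S_i\dot S_i']\,\widetilde x_{ii}\Big)W_N^{-1}+O_P(\sigma_N^3/N)+o_P(\sigma_N^2/N).$$

By Proposition 3, the correct variance has $S_{ii}$ in place of $\dot S_i$. For $T=2$, $\dot S_i$ is $S_{ii}$ times a positive factor bounded away from one, so the understatement does not disappear as $N$ grows. Moreover, the reported standard error is $O_P(\sigma_N/\sqrt N)$. Whenever $N\sigma_N^2\to\infty$ and the bias is of order $\sigma_N^2$, the coverage of the usual confidence interval therefore tends to zero.

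#### An Illustration with $T=2$

Suppose that countries are identical, the domestic share is $s$, and every pair has a fraction $\pi$ of its expected trade in period 1. The only regressor is a dummy for domestic sales in period 1, so that $\delta>0$ indicates falling border costs. The truth is $\delta^0=0$. Let the errors be i.i.d., with $|\omega-1|\le\sigma$ and variance $\nu^2\asymp\sigma^2$.

Here $H=\pi(1-\pi)$, $G=H(1-2\pi)$, $\widetilde x_{ii}=1-s$, $\widetilde x_{ij}=-s$ for $i\ne j$, and $W_N=s(1-s)H$. From (2),
$$\dot S_i=\frac{1-s}{1+s}S_{ii},\qquad \dot a_i=\dot g_i=\frac s{1+s}(\omega_{ii1}-\omega_{ii2}).$$
Using $\mathbb E[(w_{ii}-1)(\omega_{ii1}-\omega_{ii2})]=(2\pi-1)\nu^2$, we obtain
$$\widehat\delta=\frac{2s}{(1+s)^2}(1-2\pi)\nu^2+O(\sigma^3)+o_P(1).$$
If trade grows over time ($\pi<1/2$) and $\sigma$ is small and fixed, PPML finds a significant fall in border costs with probability tending to one, although none occurred. To leading order in $\sigma$, the reported standard error is $(1-s)/(1+s)$ times the true one. At $s=0.8$ this ratio is one ninth.

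### 3.4 Remedies

#### A Two-step Estimator

The problem arises because domestic errors enter the estimated country effects. The following procedure prevents this.

1. Run three-way PPML on international flows only, obtaining $\widetilde\beta_1$, $\widetilde\alpha$ and $\widetilde\gamma$.
2. Run PPML of $y_{iit}$ on the domestic regressors, with country fixed effects and the offset $x^{(1)\prime}_{iit}\widetilde\beta_1+\widetilde\alpha_{it}+\widetilde\gamma_{it}$. Call the coefficient $\widetilde\delta$ and its country-clustered variance estimate $\widetilde V$.

Reusing estimated fixed effects in a second step is familiar in this literature (Head and Mayer, 2014; Freeman et al., 2025). What is new is that this version is consistent where the joint regression is not.

**Proposition 5.** *Under Assumption B, $\widetilde\beta_1-\beta_1^0=O_P(N^{-1})$ and*
$$\widetilde\delta-\delta^0=J_N^{-1}\sum_im_{ii}z_i'S_{ii}+O_P(N^{-1}),\qquad J_N=\sum_im_{ii}z_i'H_{ii}z_i.$$
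*If also $N\sigma_N^2\to\infty$ and $N^{-1}\sum_iz_i'\mathrm{Var}(S_{ii})z_i\ge c\sigma_N^2I$, then $\widetilde V^{-1/2}(\widetilde\delta-\delta^0)\to_d\mathcal N(0,I)$.*

The second step thus needs no bias correction and no adjustment for the first step. The first step is the estimator that WZ study, so their corrections apply to it under their conditions.

#### Concentration of Unknown Form

Large flows need not be domestic. Let $Y_{ij}=\sum_ty_{ijt}$ and let dots denote sums. Define the trade intensity $\widehat I_{ij}=Y_{ij}Y_{\cdot\cdot}/(Y_{i\cdot}Y_{\cdot j})$. Let $\widehat\beta^\mu$ be three-way PPML with pair weights
$$\widehat\mu_{ij}=\min\big\{1,\ (1-L_N^{-1}\log\widehat I_{ij})_+\big\},$$
where $\widehat\mu_{ij}=1$ if $Y_{ij}=0$.

**Proposition 6.** *Under Assumption A, if $L_N\to\infty$ and $L_N\le\frac12\log(1/\bar p_N)$, then $\widehat\beta^\mu-\beta^0=O_P(1/L_N)$, whatever the behavior of $\mathcal H_N$.*

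Weights that depend on outcomes ordinarily create a selection bias. Because the taper is logarithmic, errors move these weights only by $O_P(1/L_N)$, while the weighted trade matrix is still diffuse.

## 4 Conclusion

The IPP of three-way PPML is governed by the effective number of partners per country, and adding countries does not remove it while a few flows remain large. The index $\mathcal H_N$ is easily computed from trade shares and could be reported with any gravity regression. When domestic sales are needed for identification, they should enter in a second step.

Our results are asymptotic, and we have not measured the biases in actual data. Propositions 3–5 assume comparable country sizes and bounded domestic errors. Proposition 6 needs neither, but its rate is slow and we do not claim that it is optimal. Inference under concentration of unknown form remains open.

## A Appendix

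### A.1 Notation and Preliminary Results

Let $\vartheta_{et}(u)=\vartheta_{et}e^{u_t}/\sum_s\vartheta_{es}e^{u_s}$. Then
$$\ell_e(u)=\sum_{t=1}^T\vartheta_{et}\omega_{et}\log\frac{\vartheta_{et}(u)}{\vartheta_{et}},\qquad |\nabla\ell_e|\le Cw_e.\tag{3}$$
The derivatives of $f_e$ of orders one to four are bounded, and $\nabla^2f_e$ is uniformly positive definite on bounded sets. Since $\mathcal L$ is bounded above and has a Lipschitz gradient, that gradient tends to zero along any maximizing sequence. If no maximizer exists, our arguments apply to the tail of such a sequence.

For arrays indexed by pairs, put $\langle u,v\rangle=\sum_em_eu_e'v_e$. Let $\|\cdot\|_1$ and $\|\cdot\|_2$ be the $m$-weighted norms and $\|\cdot\|_\infty$ the maximum norm. We always normalize $\psi$ so that zero is a $q$-weighted median of each coordinate of $g$. Positive scaling preserves this normalization.

Let $\varphi\ge0$ be a nondecreasing function of $|u|$ with $\varphi(2u)\le4\varphi(u)$, so that $\varphi(u+v)\le4\varphi(u)+4\varphi(v)$. We use $|u|$, $|u|^2$,
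$$\kappa(u)=\min(|u|^2,1)\quad\text{and}\quad\rho(u)=\min(|u|^2,|u|).$$
Define $R_\varphi(\psi)=\varphi(b)+\sum_ip_i\varphi(a_i)+\sum_jq_j\varphi(g_j)$.

**Lemma 1.** *Under Assumption A, $R_\varphi\le C\sum_{i\ne j}p_iq_j\varphi(u_{ij})$. Under either A or B, $cR_\varphi\le\sum_em_e\varphi(u_e)\le CR_\varphi$. In particular, $W_N\ge cI$.*

*Proof.* Draw $i,k\sim p$ and $j,l\sim q$ independently, and let $D=\mathbb E\varphi(u_{ij})$, taking $x_{ii}=0$ if it is unobserved. The double difference $u_{ij}-u_{il}-u_{kj}+u_{kl}$ involves only $b$ and has norm at most $C|b|$. Its mean square is four times the minimum in A(iv) with the diagonal included, hence at least $c|b|^2$. Its norm therefore exceeds $c|b|$ with probability at least $c$, and $\varphi(b)\le CD$.

Next, $g_j-g_l=u_{ij}-u_{il}-(x_{ij}-x_{il})b$ gives $\mathbb E\varphi(g_j-g_l)\le CD$. By the normalization, $|g_{jt}-g_{lt}|\ge|g_{jt}|$ with probability at least $1/2$ given $j$. Hence $\mathbb E\varphi(g_j)\le CD$, and $a_i=u_{ij}-g_j-x_{ij}b$ gives $R_\varphi\le CD$. The diagonal contributes at most $C\bar p_NR_\varphi$ to $D$ and can be absorbed. This proves the first claim, and A(iii) gives the lower bound in the second.

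Under B, apply this argument to $(b_1,a,g)$. The diagonal then controls $\delta-\delta^0$, because $|z_id|\ge c|d|$ for a fraction $c$ of countries, for every $d$. The upper bound is immediate. ∎

**Lemma 2.** *Let $v_e$ be bounded nonrandom vectors, $u_e^0$ nonrandom points, and $\Delta_e=\nabla f_e(u_e^0+u_e)-\nabla f_e(u_e^0)$. For any set of pairs $\mathcal E$ there is a random $Z$ such that, for all $\psi$,*
$$\Big|\sum_{e\in\mathcal E}m_e(w_e-1)v_e'\Delta_e\Big|\le CR_\kappa+Z\sqrt{R_\kappa},\qquad \mathbb EZ^2\le C\sum_{(i,j)\in\mathcal E}m_{ij}^2\Big(\frac1{p_i}+\frac1{q_j}\Big).$$

*Proof.* Obtain $u^\circ_{ij}$ from $u_{ij}$ by setting to zero each of $b$, $a_i$, $g_j$ whose norm exceeds one. By Taylor's theorem and the boundedness of $\Delta_e$,
$$|\Delta_{ij}-\nabla^2f_{ij}(u^0_{ij})u^\circ_{ij}|\le C\{\kappa(b)+\kappa(a_i)+\kappa(g_j)\}.\tag{4}$$
For any $X_{ij}$, and any $s_i$ with $|s_i|^2\le\kappa(a_i)$,
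$$\Big|\sum_{i,j}m_{ij}X_{ij}'s_i\Big|\le\sqrt{R_\kappa}\,\Big(\sum_ip_i^{-1}\Big|\sum_jm_{ij}X_{ij}\Big|^2\Big)^{1/2}.\tag{5}$$
If the $X_{ij}$ are independent and centered with bounded variance, the last factor has second moment at most $C\sum m_{ij}^2/p_i$. The analogous bounds hold for $g_j$ and $b$. Apply them, with sums over $\mathcal E$, to the linear term in (4). Apply them also to the remainder, after centering $|w_e-1|$. The centering costs $CR_\kappa$. ∎

We also use Maurer (2016, Theorem 3). If real functions $h_e$ and vector functions $\Psi_e$ on a countable set satisfy $h_e(s)-h_e(s')\le|\Psi_e(s)-\Psi_e(s')|$, then
$$\mathbb E\sup_s\sum_e\xi_eh_e(s)\le\sqrt2\,\mathbb E\sup_s\sum_{e,k}\xi_{ek}\Psi_{ek}(s),$$
where the $\xi$'s are independent random signs. Our functions are continuous, so countability is no restriction.

Now let $h_{ij}(\psi)$ be independent random functions that are $\Lambda_{ij}$-Lipschitz in $(b,\Phi(a_i),\Phi(g_j))$ for some map $\Phi$. Symmetrization and Maurer's inequality give
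$$\mathbb E\sup_\psi\sum_e(h_e-\mathbb Eh_e)\le C\,\mathbb E\sup_\psi\Big[Z_0'b+\sum_iZ_{i\cdot}'\{\Phi(a_i)-\Phi(0)\}+\sum_jZ_{\cdot j}'\{\Phi(g_j)-\Phi(0)\}\Big].\tag{6}$$
Here $Z_0$, $Z_{i\cdot}$ and $Z_{\cdot j}$ are the total, row and column sums of $\Lambda_e$ times independent vectors of signs.

### A.2 Proofs of Proposition 2(i)–(ii) and Proposition 6

Some estimated effects may be inconsistent or infinite, so an expansion in the maximum norm is unavailable. The next lemma shows that the countries concerned account for little trade.

**Lemma 3.** *Let Assumption A hold, and let $\widehat\psi$ maximize $\mathcal L^\mu=\sum_e\widehat\mu_em_e\ell_e(u_e)$ for random weights $\widehat\mu_e\ge0$. Suppose there are nonrandom $\mu_e\in[0,1]$ and $\epsilon_N\to0$ such that $\mu_{ij}m_{ij}\ge cp_iq_j$ for $i\neq j$, and*
$$\sum_{i,j}\mu_{ij}^2m_{ij}^2\Big(\frac1{p_i}+\frac1{q_j}\Big)\le C\epsilon_N^2,\qquad \sum_em_ew_e^2(\widehat\mu_e-\mu_e)^2=O_P(\epsilon_N^2).$$
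*Then $R_\kappa(\widehat\psi)=O_P(\epsilon_N^2)$.*

*Proof.* We bound $\mathcal L^\mu$ on the set $R_\kappa=r^2$, where $r=M\epsilon_N$.

*A bounded criterion.* Following the mixture device in van de Geer (2000), fix a small $\tau$ and put
$$\ell_e^\tau(u)=\sum_t\vartheta_{et}\omega_{et}\log\{\tau+(1-\tau)\vartheta_{et}(u)/\vartheta_{et}\}.$$
Constants that depend on $\tau$ are written $C_\tau$. By (3) and concavity of the logarithm,
$$(1-\tau)\ell_e\le\ell_e^\tau\le Cw_e,\qquad |\ell_e^\tau(u)|\le C_\tau w_e\kappa(u)^{1/2}.$$
The quantity $D_e=-\mathbb E\ell_e^\tau(u_e)$ is a Kullback–Leibler divergence. Since $|\vartheta_e(u)-\vartheta_e|^2\ge c\kappa(u)$, Pinsker's inequality gives $D_e\ge c\kappa(u_e)$.

*A cutoff.* Let $\Phi(a)$ be the probability vector proportional to $(e^{a_1},\dots,e^{a_{T-1}},1)$. Define
$$\chi_{ij}=\min\{1,(2\Phi(a_i)'\Phi(g_j)/\tau-1)_+\},\qquad \mathcal B=\{i:\min_t\Phi_t(a_i)<\tau\}.$$
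For small $\tau$, $i\in\mathcal B$ implies $|a_i|>1$, so $p(\mathcal B)=\sum_{i\in\mathcal B}p_i\le r^2$. Also $\chi_{ij}=1$ unless both $i\in\mathcal B$ and $|g_j|>1$.

The fitted share $\vartheta_{et}(u_e)$ is proportional to $\vartheta_{et}e^{x_{et}'b}\Phi_t(a_i)\Phi_t(g_j)$. The normalizing sum is at least $c\tau$ wherever $\chi_e>0$ and $|b|\le1$. Hence $\chi_e\ell_e^\tau$ is $C_\tau w_e$-Lipschitz in $(b,\Phi(a_i),\Phi(g_j))$.

*The noise.* We have
$$(1-\tau)\mathcal L^\mu\le\sum_e\mu_em_e\chi_e\ell_e^\tau+C\sum_{i\in\mathcal B}\sum_j\mu_{ij}m_{ij}w_{ij}+\sum_e(\widehat\mu_e-\mu_e)m_e\ell_e^\tau.$$
For the first sum, use (6) on $\{R_\kappa\le r^2\}$ with $\Lambda_e=C_\tau\mu_em_ew_e$, and then (5), noting that $|\Phi(a)-\Phi(0)|^2\le C\kappa(a)$. For the second, center $w_{ij}$ and use (5). For the third, use Cauchy–Schwarz and Lemma 1. Uniformly on $R_\kappa=r^2$, this gives
$$(1-\tau)\mathcal L^\mu\le-\sum_e\mu_em_e\chi_eD_e+Cp(\mathcal B)+C_\tau r\,O_P(\epsilon_N),\tag{7}$$
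where the $O_P$ bound does not depend on $M$.

*The drift.* Pairs with $\chi_{ij}<1$ have total $p_iq_j$-mass at most $r^4$. By Lemma 1, the sum in (7) is therefore at least $cr^2-Cr^4$.

If $i\in\mathcal B$ and $|g_j|\le1$, then $\chi_{ij}=1$ and some $\vartheta_{ijt}(u_{ij})\le C\tau$, so $D_{ij}\ge c\log(1/\tau)-C$. Such importers $j\ne i$ have $q$-mass at least $1/2$. The sum is thus also at least $\{c\log(1/\tau)-C\}p(\mathcal B)$.

Average these two bounds and fix $\tau$ small enough to absorb $Cp(\mathcal B)$. The right side of (7) is then at most $-cr^2+rO_P(\epsilon_N)$, which is negative with probability arbitrarily close to one when $M$ is large. Since $\mathcal L^\mu$ is concave along rays and $\mathcal L^\mu(0)=0$, the same negative bound holds wherever $R_\kappa>r^2$. ∎

**Proof of Proposition 2(i)–(ii).** Lemma 3 with unit weights gives $R_\kappa(\widehat\psi)=O_P(\mathcal H_N)$, which proves (i). The first-order conditions imply
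$$0=\sum_em_e\widetilde x_e'S_e-\sum_em_e(w_e-1)\widetilde x_e'\nabla f_e(\widehat u_e)-\sum_em_e\widetilde x_e'\nabla f_e(\widehat u_e).$$
The second sum is $O_P(\mathcal H_N)$ by Lemma 2. By (4) and the orthogonality of $\widetilde x$ to the fixed effects, the third is $W_N\widehat b+O_P(\mathcal H_N)$. For $T=2$, boundedness of $\widetilde x$ follows from Lemma 4 below, applied to weights proportional to $m_eH_e$. ∎

**Proof of Proposition 6.** Write $L=L_N$ and $I_{ij}=m_{ij}/(p_iq_j)$. Let $\mu^*_e$ be the weight computed from $I_e$ instead of $\widehat I_e$, and put $\mu_e=\max(\mu_e^*,e^{-L/2})$. We verify the conditions of Lemma 3 with $\epsilon_N=1/L$.

If $I_e\le e^{L/2}$, then $\mu_e\ge1/2$, and otherwise $\mu_eI_e\ge1$. Thus $\mu_{ij}m_{ij}\ge cp_iq_j$ for $i\ne j$. Since $\mu_{ij}^2m_{ij}\le e^Lp_iq_j+e^{-L}m_{ij}$, the first sum in Lemma 3 is at most $2e^L\bar p_N+2e^{-L}\le4e^{-L}$.

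Finally, $\log(\widehat I_e/I_e)$ is a signed sum of four terms $\log\bar w_e$. Here $\bar w_e$ is the $m$-weighted average of $w$ over the pair $e$ itself, its row, its column, or the whole matrix. For each of these, omitting pairs with $w_e=0$,
$$\sum_em_ew_e^2\log^2\bar w_e\le\sum_em_ew_e^3+\sum_em_ew_e\log^4\bar w_e=O_P(1).$$
The last step holds because summing within each averaging group replaces $w_e$ by $\bar w_e$, and $z\log^4z\le C(1+z^2)$. The remaining condition now follows from $|\widehat\mu_e-\mu_e|\le e^{-L/2}+L^{-1}|\log(\widehat I_e/I_e)|$. ∎

### A.3 Proof of Proposition 2(iii)

Let $P$ be the $m$-weighted projection of scalar arrays on arrays of the form $a_i+g_j$.

**Lemma 4.** *Under A(iii), $\|Pv\|_\infty\le C\|v\|_\infty$, $P_{ee}\le1-c$, and $\sum_em_eP_{ee}\asymp\mathcal H_N$.*

*Proof.* The normal equations are $a_i=\sum_j(m_{ij}/p_i)(v_{ij}-g_j)$ and their counterparts for $g$. Any two of the probability vectors $(m_{ij}/p_i)_j$ have common mass at least $c$. Writing osc for maximum minus minimum, we get
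$$\mathrm{osc}(a)\le2\|v\|_\infty+(1-c)\,\mathrm{osc}(g),$$
and symmetrically for $g$. Since $Pv$ and $v$ have the same weighted mean, the first claim follows.

Next, $P_{ee}$ is the maximum of $m_eu_e^2/\|u\|_2^2$ over the range of $P$. Taking row and column indicators gives $P_{ee}\ge\max(m_e/p_i,m_e/q_j)$. Conversely, square the identity $u_{ij}=u_{il}+u_{kj}-u_{kl}$ and average over $k\notin\{i,j\}$ and $l\notin\{i,j,k\}$ with weights $p_kq_l$. These weights total at least $1/2$, so A(iii) gives
$$u_e^2\le C\Big(\frac1{p_i}+\frac1{q_j}\Big)\sum_{e'\ne e}m_{e'}u_{e'}^2.$$
Hence $P_{ee}\le Cm_e(1/p_i+1/q_j)(1-P_{ee})$. As $m_e(1/p_i+1/q_j)\le2$, the other claims follow. ∎

*The regressor.* Draw independent signs $x_e$. In this proof let $\widetilde x=x-Px$, which is bounded, and let $Q=\sum_em_e\widetilde x_ex_eP_{ee}$. By Lemma 4,
$$|Q|\le C\mathcal H_N,\qquad \mathbb EQ=\sum_em_eP_{ee}(1-P_{ee})\ge c\mathcal H_N.$$
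So $Q\ge c\mathcal H_N$ with probability bounded away from zero.

Now apply Lemma 4 to weights proportional to $p_iq_j1\{i\ne j\}$, whose index is $O(\bar p_N)$. The corresponding projection of $x$ has expected squared norm $O(\bar p_N)$, so A(iv) holds with probability tending to one. Fix a realization with both properties.

*The model.* Let $d_1=1$ and $d_t=-1$ for $t\ge2$. Take $\beta^0=0$, $x_{et}=x_ed_t$, $\vartheta_{e1}=1/2$, and $\vartheta_{et}=1/(2T-2)$ for $t\ge2$. With independent signs $\xi_e$ and a small constant $\varepsilon$, let
$$\omega_{et}=1+\varepsilon\xi_e(x_e+d_t),\qquad\text{so that}\qquad w_e=1+\varepsilon x_e\xi_e.$$
All outcomes are positive, so the fitted values exist and are unique. By symmetry they coincide in periods $2,\dots,T$. The fitted index is thus $u_ed_t$ up to a pair constant, with scalar $u_e=x_eb+a_i+g_j$, and (1) becomes $\sum_em_e(\varepsilon\xi_eu_e-w_e\log\cosh u_e)$.

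*The profile score.* Products of arrays below are elementwise. At $b=0$, the fitted effects solve
$$u=P(\varepsilon\xi+u-w\tanh u).$$
For every $\xi$ with entries in $[-1,1]$, Lemma 4 makes the right side a contraction of a maximum-norm ball of radius $C\varepsilon$. Thus $\|u\|_\infty\le C\varepsilon$, and the same equation gives $\|u\|_2\le C\varepsilon\|P\xi\|_2$. Since $\langle\widetilde x,u\rangle=0$, the profile score is
$$U=\langle\widetilde x,\varepsilon\xi-w\tanh u\rangle=\varepsilon\langle\widetilde x,\xi\rangle+V,\qquad V=-\varepsilon\langle\widetilde xx\xi,u\rangle+\langle\widetilde xw,u-\tanh u\rangle.$$
For a bounded array $v$, we have $\mathbb E\|P(v\xi)\|_2^2=\sum_em_ev_e^2P_{ee}\le C\mathcal H_N$, and the fourth moment is at most three times the square of the second. Therefore $\mathbb EV^2\le C\mathcal H_N^2$, and the second term of $V$ has expectation $O(\varepsilon^3\mathcal H_N)$.

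For the first term, let $K=\mathrm{diag}(w_e\,\mathrm{sech}^2u_e)=I+O(\varepsilon)$ and let $1_e$ indicate the pair $e$. Differentiating the equation for $u$ gives, on the range of $P$,
$$\partial u/\partial\xi_e=\varepsilon(1-x_e\tanh u_e)(PKP)^{-1}P1_e.$$
Taking the inner product with $P1_e$ shows that $\partial u_e/\partial\xi_e=\varepsilon P_{ee}(1+O(\varepsilon))$. Integrating over $\xi_e\in[-1,1]$ yields $\mathbb E[\xi_eu_e]=\varepsilon P_{ee}(1+O(\varepsilon))$. For small fixed $\varepsilon$, therefore,
$$\mathbb EU=\mathbb EV=-\varepsilon^2Q+O(\varepsilon^3\mathcal H_N)\le-c\mathcal H_N.$$

The variable $U(\xi)+U(-\xi)=V(\xi)+V(-\xi)$ has mean at most $-c\mathcal H_N$ and second moment at most $C\mathcal H_N^2$. The Paley–Zygmund inequality and the symmetry of $\xi$ give $\mathbb P(U\le-c\mathcal H_N)\ge c$. Finally, the profile objective is concave with second derivative at least $-\sum_em_ew_e\ge-2$. Hence $U<0$ implies $\widehat b\le U/2$. ∎

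### A.4 Proof of Proposition 3

Assumption B now holds. Let $\mathcal U$ be the space of index arrays $(x_{ij}b+a_i+g_j)$. For symmetric matrices $cI\le K_e\le CI$, let $u=\Pi_Kv$ be the element of $\mathcal U$ with $\langle h,Ku-v\rangle=0$ for all $h\in\mathcal U$. The *local solution* for country $i$ solves the equations for $(a_i,g_i)$ with all other parameters set to zero.

**Lemma 5.** *We have $\|\Pi_Kv\|_\infty\le C\|v\|_\infty$. The parameters of $\Pi_Kv$ satisfy $|b|\le C\|v\|_1$, and $(a_i,g_i)$ is within $C\|v\|_1$ of the local solution.*

*Proof.* Multiply country $i$'s equations by $N$. Their matrix in $(a_i,g_i)$ is at least $cI$, their right side is $O(\|v\|_\infty)$, and the other parameters contribute $O(R_{|\cdot|})$. By Lemma 1, $R_{|\cdot|}\le C\|u\|_1\le C\|u\|_2\le C\|v\|_\infty$. This proves the first claim. As $\Pi_K$ is self-adjoint, it is also bounded in $\|\cdot\|_1$. Hence $R_{|\cdot|}\le C\|v\|_1$, which proves the rest. ∎

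The lemma also holds without regressors, so $\widetilde x$ is bounded. The $b$-component of $\Pi_Hv$ is $W_N^{-1}\langle\widetilde x,v\rangle$, and that of any $u\in\mathcal U$ is $W_N^{-1}\langle\widetilde x,Hu\rangle$.

*Step 1: domestic errors only.* Let $\mathcal L^\dagger$ be (1) with all international errors set to one, and write $w_e^\dagger$ for the resulting $w_e$. Since $\mathcal L$ is linear in $\omega$, $\mathcal L^\dagger$ is its expectation given the domestic errors. Let $\psi^\dagger$ be its maximizer, viewed as a function of the domestic errors on the box allowed by B(iii).

On that box, (3) gives $-C|u|\le\ell^\dagger_e(u)\le C-c|u|$. So $\mathcal L^\dagger(\psi^\dagger)\ge0$ and Lemma 1 imply $R_{|\cdot|}(\psi^\dagger)\le C$. The terms involving country $i$ then sum to at most $(C-c|a_i^\dagger|-c|g_i^\dagger|)/N$. They would sum to at least $-C/N$ if $(a_i,g_i)$ were replaced by zero. Hence $\|u^\dagger\|_\infty\le C$, and Lemma 5 applies with $K_e=w_e^\dagger\nabla^2f_e(u_e^\dagger)$.

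*Step 2: derivatives.* By the implicit function theorem, $u^\dagger$ is smooth. Let $\partial_1,\partial_2$ differentiate along directions $\varepsilon^1,\varepsilon^2$ in the domestic errors, each with maximum norm at most one. The first-order conditions give
$$\partial_1u^\dagger=\Pi_Kv,\quad |v_e|\le C|\varepsilon_e^1|;\qquad \partial_1\partial_2u^\dagger=\Pi_Kv^*,\quad |v^*_e|\le Cn_e^1n_e^2,$$
where $n_e^s=|\varepsilon_e^s|+|\partial_su_e^\dagger|$. Third derivatives have the same form, with products of lower derivatives on the right. By Lemma 5, all derivatives up to third order are bounded in maximum norm.

If $\varepsilon^1$ involves only country $k$, Lemma 5 gives $n^1_{ij}\le C(N^{-1}+1\{k\in\{i,j\}\})$. Consequently $|\partial_1\partial_2b^\dagger|\le C/N$. If in addition $\varepsilon^2$ involves only a country $l\ne k$, then $|\partial_1\partial_2b^\dagger|\le C/N^2$.

*Step 3: fluctuations.* Define $\beta_N^*=\beta^0+\mathbb Eb^\dagger$ and $\zeta_i=\mathbb E[b^\dagger\mid\omega_{ii}]-\mathbb Eb^\dagger$. Consider the Hoeffding decomposition of $b^\dagger$ (see Efron and Stein, 1981). The components involving both $k$ and $l$ have total variance equal to one quarter of the mean squared double difference obtained by resampling $\omega_{kk}$ and $\omega_{ll}$. By Step 2 this is $O(\sigma_N^4/N^4)$. Summing over $k<l$,
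$$b^\dagger=\mathbb Eb^\dagger+\sum_i\zeta_i+O_P(\sigma_N^2/N).$$
When all errors equal one, $u^\dagger=0$ and $K=H$. The derivative of $b^\dagger$ there in the direction $\omega_{ii}-1$ is $W_N^{-1}m_{ii}\widetilde x_{ii}'S_{ii}$. By Step 2 this derivative varies by $O(\sigma_N^2/N)$ over the box, which proves the formula for $\zeta_i$.

*Step 4: bias.* Differentiate the first-order conditions along the path of domestic errors $1+s(\omega-1)$ at $s=0$. Let $S^\dagger$ equal $S_{ii}$ on the diagonal and zero elsewhere. The first two derivatives of $u^\dagger$ are
$$u^{[1]}=\Pi_HS^\dagger,\qquad u^{[2]}=-\Pi_H\big\{2(w^\dagger-1)Hu^{[1]}+G[u^{[1]},u^{[1]}]\big\},$$
and $u^\dagger=u^{[1]}+\frac12u^{[2]}+O(\sigma_N^3)$.

The array $u^{[1]}$ is a sum over countries $k$ of independent mean-zero contributions. The local solution for country $k$ is (2). By Lemma 5, its contribution to $u^{[1]}_{ij}$ is therefore
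$$\dot a_k1\{i=k\}+\dot g_k1\{j=k\}+O(\sigma_N/N).\tag{8}$$
Replacing $u^{[1]}$ by $\dot u$ thus changes $\mathbb Eu^{[2]}$ by $O(\sigma_N^2/N)$. Taking expectations and $b$-components gives the formula for $\beta_N^*$.

*Step 5: international errors.* Part (i) now follows from the next lemma, applied to the columns of $H\widetilde x$.

**Lemma 6.** *With probability tending to one, $\widehat u$ exists. The parameters of $h=\widehat u-u^\dagger$ satisfy $R_\rho=O_P(1/N)$. Moreover, $\langle v,h\rangle=O_P(1/N)$ for every bounded array $v$ that depends only on the domestic errors.*

*Proof.* Condition on the domestic errors. Since $u^\dagger$ is a bounded maximizer, Lemma 1 gives $\mathcal L^\dagger(u^\dagger+h)-\mathcal L^\dagger(u^\dagger)\le-cR_\rho$ for all $h\in\mathcal U$.

Apply (6) to the international pairs, with $\Phi$ the identity and $\Lambda_e=Cm_ew_e$. The second and fourth moments of $NZ_{i\cdot}$ are $O(N^{-1})$ and $O(N^{-2})$, so $\mathbb E\max_i|NZ_{i\cdot}|\le CN^{-1/4}$. The same holds for columns. Treating effects of norm below and above one separately gives, for $r\le1$,
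$$\mathbb E\sup_{R_\rho\le r^2}\big\{(\mathcal L-\mathcal L^\dagger)(u^\dagger+h)-(\mathcal L-\mathcal L^\dagger)(u^\dagger)\big\}\le C(rN^{-1/2}+r^2N^{-1/4}).$$
Take $r=M/\sqrt N$ and use concavity as in Lemma 3. Since $\{R_\rho\le r^2\}$ is bounded, the first two claims follow.

Let $v^*=\Pi_Kv$, which is bounded, so that $\langle v,h\rangle=\langle v^*,Kh\rangle$. Put $\Delta_e=\nabla f_e(\widehat u_e)-\nabla f_e(u_e^\dagger)$. Subtracting the two sets of first-order conditions gives
$$\langle v^*,w^\dagger\Delta\rangle=\sum_{i\ne j}m_{ij}v_{ij}^{*\prime}\{S_{ij}-(w_{ij}-1)\nabla f_{ij}(u_{ij}^\dagger)\}-\sum_{i\ne j}m_{ij}(w_{ij}-1)v_{ij}^{*\prime}\Delta_{ij}.$$
The left side is $\langle v^*,Kh\rangle+O(R_\rho)$. The first sum has mean zero and variance $O(N^{-2})$. The second is $O_P(1/N)$ by Lemma 2, since $R_\kappa\le R_\rho$. ∎

*Proof of part (ii).* Put $\bar x_i=\widetilde x_{ii}W_N^{-1}\theta$. If $\theta$ selects the $k$th element of $\delta$, then $W_N=\sum_em_e\widetilde x_e'H_ex_e$ implies $\sum_im_{ii}\bar x_i'H_{ii}z_{i,k}=1$. Cauchy–Schwarz then gives $N^{-1}\sum_i|\bar x_i|^2\ge c$.

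By (2), the linear map $S_{ii}\mapsto H_{ii}\dot u_{ii}$ has a bounded inverse. With independent signs $\xi_i$, choose $S_{ii}$ and $w_{ii}$ so that
$$H_{ii}\dot u_{ii}=c_0\sigma_N\xi_i\bar x_i,\qquad w_{ii}=1\pm c_0\sigma_N\xi_i.$$
These values arise from $\omega_{iit}=w_{ii}+S_{iit}/\vartheta_{iit}$, where $S_{iiT}=-\sum_{t<T}S_{iit}$. For small $c_0$, these errors have mean one and satisfy B(iii).

The two choices of $\pm$ give the same term involving $G$ in $\theta'W_N^{-1}B_N$, while the other term is $\mp c_0^2\sigma_N^2\sum_im_{ii}|\bar x_i|^2$. For one choice, therefore, $|\theta'W_N^{-1}B_N|\ge c\sigma_N^2$. This dominates the remainder in part (i) when $\bar\sigma$ is small. ∎

### A.5 Proof of Proposition 4

Let $\widehat K_e=w_e\nabla^2f_e(\widehat u_e)$ and $\widehat S_e=\nabla\ell_e(\widehat u_e)$. Let $\widehat x$ be the residual of $x$ under the weights $m_e\widehat K_e$, and let $\widehat W=\langle\widehat x,\widehat K\widehat x\rangle$. The sandwich estimate is
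$$\widehat V=\widehat W^{-1}\Big(\sum_em_e^2\,\widehat x_e'\widehat S_e\widehat S_e'\widehat x_e\Big)\widehat W^{-1}.$$

*The weights.* By A(i) and a union bound, the row and column averages of the international $w_{ij}$ tend to one uniformly, and those of $w_{ij}^2$ are uniformly $O_P(1)$. The matrix $\Xi=((w_{ij}-1)1\{i\ne j\})$ satisfies $\mathbb E\,\mathrm{tr}[(\Xi\Xi')^2]=O(N^3)$, so its spectral norm is $o_P(N)$. Expanding the square, and using (5) for the terms involving $b$, gives
$$N^{-2}\sum_{i\ne j}(w_{ij}-1)|u_{ij}|^2=o_P(1)R_{|\cdot|^2}\quad\text{uniformly on }\mathcal U.$$
Lemma 6 implies $\|\widehat u\|_\infty=O_P(1)$, because $NR_\rho$ bounds $\rho$ of each individual effect up to a constant. With Lemma 1, it follows that
$$R_{|\cdot|^2}\le O_P(1)\,\langle u,\widehat Ku\rangle\quad\text{uniformly on }\mathcal U.\tag{9}$$

*The regressors.* Work one column at a time. The array $\Gamma=\widehat x-\widetilde x$ consists of fixed effects and satisfies $\langle\Gamma,\widehat K\Gamma\rangle=-\langle\Gamma,(\widehat K-H)\widetilde x\rangle$. Here
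$$\widehat K_e-H_e=(w_e-1)H_e+O(w_e\kappa(\widehat u_e)^{1/2}).$$
Lemma 6 and $\|u^\dagger\|_\infty\le C\sigma_N$ give $\sum_em_ew_e^2\kappa(\widehat u_e)=O_P(\sigma_N^2)$. The term $(w_e-1)H_e\widetilde x_e$ is $O(\sigma_N)$ on the diagonal, and its international row and column averages have mean square $O(1/N)$.

By (9), therefore, $\|\Gamma\|_2=O_P(\sigma_N)$ and $\widehat W^{-1}=W_N^{-1}+O_P(\sigma_N)$. Applying Cauchy–Schwarz to each country's two normal equations, with the uniform bounds on the row and column averages, also gives $\|\Gamma\|_\infty=O_P(1)$.

*The residuals.* International pairs contribute $O_P(N^{-2})=o_P(\sigma_N^2/N)$ to $\widehat V$. On the diagonal, Step 4, (8) and Lemma 6 show that $\widehat S_{ii}-\dot S_i$ has root mean square $O_P(\sigma_N^2+N^{-1/2})$ over $i$. Since $|\dot S_i|\le C\sigma_N$, the same bound holds for
$$\widehat x_{ii}'\widehat S_{ii}-\widetilde x_{ii}'\dot S_i=\widehat x_{ii}'(\widehat S_{ii}-\dot S_i)+\Gamma_{ii}'\dot S_i.$$
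Replacing $\widehat x_{ii}'\widehat S_{ii}$ by $\widetilde x_{ii}'\dot S_i$ thus costs $O_P(\sigma_N^3/N)+o_P(\sigma_N^2/N)$. The $\dot S_i$ are independent, so Chebyshev's inequality completes the proof. ∎

### A.6 Proof of Proposition 5

Lemmas 5 and 6 hold, with the same proofs and with $u^\dagger=0$, when the domestic pairs and $z$ are dropped. The first-step parameters therefore satisfy $b_1=O_P(1/N)$ and $R_\rho=O_P(1/N)$.

The error in the offset is $o_i=x^{(1)}_{ii}b_1+a_i+g_i$, so $N^{-1}\sum_i\rho(o_i)=O_P(1/N)$. Also, for distinct $k,l\ne i$,
$$o_i=u_{il}+u_{ki}-u_{kl}+O(|b_1|).$$
Average this identity over $k$ and $l$. Each element of $\sum_im_{ii}w_{ii}z_i'H_{ii}o_i$ then takes the form $\langle v,u\rangle+O(|b_1|)$, where $v$ is a bounded array on international pairs that depends only on domestic errors. By Lemma 6 it is $O_P(1/N)$.

The second-step score at $d=\delta-\delta^0$ is therefore
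$$\sum_im_{ii}z_i'\{S_{ii}-w_{ii}\nabla f_{ii}(z_id+o_i)\}=\sum_im_{ii}z_i'S_{ii}-\{J_N+O_P(N^{-1/2})\}d+O_P(N^{-1})+O(|d|^2),$$
uniformly in $d$. As $J_N\ge cI$, this score points inward on the sphere $|d|=M/\sqrt N$ with probability close to one for large $M$. Concavity gives $\widetilde\delta-\delta^0=O_P(N^{-1/2})$, and the stated expansion follows.

The leading term has independent summands of size $O(\sigma_N/N)$ and variance at least $c(\sigma_N^2/N)I$. It is asymptotically normal by Lindeberg's theorem, and it dominates the remainder when $N\sigma_N^2\to\infty$.

Finally, the second-step Hessian is $J_N+o_P(1)$, and the fitted scores differ from $S_{ii}$ by $O_P(N^{-1/2})=o_P(\sigma_N)$ in root mean square. By Chebyshev's inequality,
$$\widetilde V=J_N^{-1}\Big(\sum_im_{ii}^2z_i'\mathrm{Var}(S_{ii})z_i\Big)J_N^{-1}+o_P(\sigma_N^2/N),$$
which completes the proof. ∎
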